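# Optimal Learning of Instance Rankings and Concepts with Bags as Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how many labeled bags are needed to rank and to classify instances in the multiple-instance model of Doran and Ray (2014). Suppose the instance concept class has VC dimension $d$, the two classes have probabilities $p_+$ and $p_-$, and each negative instance receives a negative bag label with probability at least $\gamma$. We show that the optimal sample size for area-under-ROC error $\epsilon$ with confidence $1-\delta$ is

$$\Theta\left(\frac{d+\ln\frac1\delta}{\epsilon\gamma p_-}+\frac{d+\ln\frac1\delta}{\epsilon p_+}+\frac{d\ln\frac{1}{\epsilon p_+}}{\epsilon p_+\ln\frac1{1-\gamma}}\right).$$

This holds for all $d\ge2$, $\gamma$ and $p_+$, and all $\epsilon,\delta$ below absolute constants. The algorithm knows none of these parameters. The result follows from a characterization of the cost of controlling false positives and false negatives separately, which also gives the optimal sample size for accuracy. Finally, we show that the standard supervised approach is worse than optimal by a factor of $1/\gamma$, up to logarithms.

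## Introduction

A multiple-instance (MI) learner sees labels only on *bags* of instances (Dietterich, Lathrop, and Lozano-Pérez 1997). A negative label certifies every instance in its bag, but a positive label says little about any one of them. In image retrieval, for example, an image is a bag of segments, and most segments of a relevant image are background. If we want to locate the relevant object, we must learn to label or rank segments from image labels alone.

Doran and Ray (2014) model bags as distributions over instances and assume that each negative instance is seen in a negative bag at least a $\gamma$ fraction of the time. They prove that

$$O\left(\frac{d\ln\frac1{\epsilon\gamma}+\ln\frac1\delta}{\epsilon\gamma}\right)\qquad\text{and}\qquad O\left(\frac{d\ln\frac1{\epsilon\gamma p}+\ln\frac1\delta}{(\epsilon\gamma p)^4}\right)$$

examples suffice for risk $\epsilon$ and for area-under-ROC (AUC) error $\epsilon$, respectively. Here $p=\min\{p_+,p_-\}$. In the first bound, $d$ is the VC dimension of the concept class. In the second, it is the pseudo-dimension of a class assumed to contain the conditional probability of a positive bag label.

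In this work, we replace both bounds with matching upper and lower bounds. First, we find the optimal sample size for any pair of tolerances on false positives and false negatives. Second, we use this result to find the optimal sample size for AUC, with no assumption on the conditional probability beyond the model itself.

The answer treats the two classes differently. When negative instances are rare, the logarithmic factor in earlier bounds is unnecessary. When positive instances are rare, the logarithm is necessary, but the cost of confidence falls from $\ln(1/\delta)/(\epsilon\gamma p_+)$ to the order of $\ln(1/\delta)/(\epsilon\min\{\gamma,p_+\})$. No algorithm that returns a single concept from the class can achieve this saving. We close by sharpening the analysis of least squares, the supervised algorithm behind the second bound above.

## Bags as Distributions

Let $\mathcal X$ be the instance space. A bag $B$ is a probability distribution over $\mathcal X$. It is drawn from a distribution $D_{\mathcal B}$ and has label $F(B)\in\{0,1\}$. An *example* $(x,Y)$ consists of an instance $x\sim B$ and the label $Y=F(B)$, with a fresh bag for each example. We write $P$ for the law of $(x,Y)$ and $c(x)=\Pr(Y=1\mid x)$. We identify concepts with subsets of $\mathcal X$.

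**Definition 1** (MI-GEN; Doran and Ray 2014). *For $0<\gamma\le1$, a process $(D_{\mathcal B},F)$ belongs to $\text{MI-GEN}(D_{\mathcal X},f,\gamma)$ if:*

1. *the marginal distribution of $x$ is $D_{\mathcal X}$;*
2. *negative bags give probability zero to $f$, so that $c=1$ on $f$;*
3. *$c(x)\le1-\gamma$ for every $x\notin f$.*

The target $f$ lies in a known class $\mathcal F$ of VC dimension at most $d$, where $d\ge1$. We make the usual measurability assumptions; countability of $\mathcal F$ suffices. Throughout,

$$p_+=D_{\mathcal X}(f),\qquad p_-=1-p_+,\qquad L=\ln\tfrac1\delta,\qquad \Gamma=\ln\tfrac1{1-\gamma}.$$

We always have $\Gamma\ge\gamma$. By convexity, $\Gamma\le2\gamma\ln2$ when $\gamma\le\frac12$. When $\gamma=1$, we set $\Gamma=\infty$ and $1/\Gamma=0$.

## Learning Accurate Instance Concepts

Bag labels carry different information about the two kinds of error, so we measure them separately. For a classifier $g$, let $\mathrm{FP}(g)=D_{\mathcal X}(g\setminus f)$ and $\mathrm{FN}(g)=D_{\mathcal X}(f\setminus g)$.

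**Definition 2** (MI sample complexity). *The MI sample complexity for tolerances $(a,b)$ is the least $n$ with the following property. For every class $\mathcal F$ of VC dimension at most $d$, some algorithm maps $n$ examples to a classifier $g$ such that, for every $D_{\mathcal X}$, $f\in\mathcal F$ and process in $\text{MI-GEN}(D_{\mathcal X},f,\gamma)$, we have $\mathrm{FP}(g)\le a$ and $\mathrm{FN}(g)\le b$ with probability at least $1-\delta$. The algorithm may be randomized, and $g$ need not belong to $\mathcal F$.*

We will show that this quantity has order

$$N(a,b)=\frac{d+L}{\gamma a}+\frac{d+L}{b}+\frac{d\ln(e/b)}{\Gamma b}. \tag{1}$$

### The algorithm

The algorithm has two stages: a greedy cover and a median.

**Greedy cover.** Given a sample $S$, call $h\in\mathcal F$ *admissible* if it contains no instance that appears in $S$ with label 0. The target is almost surely admissible. For $j=1,2,\dots$, choose an admissible $h_j$ that maximizes the number $\Delta_j$ of examples of $S$ whose instances lie in $h_j\setminus(h_1\cup\dots\cup h_{j-1})$. Break ties by a fixed rule, and stop when the maximum is zero. Define

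$$s_S(x)=\max\big(\{0\}\cup\{\Delta_j: x\in h_j\}\big).$$

**Median.** Given $n$ examples, let $r$ be the largest integer with $4^r\le n$. Form disjoint blocks $I_{j,i}$ of $4^{j-1}$ examples each, for $1\le j\le r$ and $1\le i\le3$. For $w\in\{1,2,3\}^r$, let $S_w$ consist of all blocks $I_{j,i}$ with $i\ne w_j$. These subsamples have a common size $n'\le n$. The output is the scoring function

$$\hat s(x)=\operatorname{median}_{w}\ s_{S_w}(x).$$

Fix a threshold $t>0$, and let $K$ be the number of gains $\Delta_j\ge t$. The gains are nonincreasing, so

$$U_S:=\{x:s_S(x)\ge t\}=h_1\cup\dots\cup h_K.$$

This set has two useful properties.

- **(P1)** It contains no instance that appears in $S$ with label 0.
- **(P2)** Fewer than $t$ examples of $S$ have instances in $f\setminus U_S$. Otherwise $f$ would offer a gain of at least $t$ at step $K+1$.

Intuitively, (P2) protects the positive instances even when the bag labels are very misleading. Misleading labels can only make $K$ large, and we will show that this is exponentially unlikely. The median then removes the logarithmic loss in passing from the sample to the distribution.

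### The upper bound

Let $\Phi_V(M)=\sum_{j\le V}\binom Mj$. By Sauer's lemma, a family of VC dimension at most $V$ has at most $\Phi_V(M)$ traces on $M$ points.

**Lemma 1.** *If $M$ is binomial with mean at most $\mu$, and $V,k\ge1$, then $\mathrm E\,\Phi_V(M)^k\le\big(e^2(k+\mu/V)\big)^{Vk}$.*

*Proof.* Let $\lambda=1/(k+\mu/V)$. Then $\Phi_V(M)\le\lambda^{-V}(1+\lambda)^M\le\lambda^{-V}e^{\lambda M}$. Since $\lambda k\le1$ and $\lambda\mu\le V$, we have $\mathrm E\,e^{\lambda kM}\le\exp(\mu(e^{\lambda k}-1))\le e^{2\mu\lambda k}\le e^{2Vk}$. □

We will also use the following consequence of Chebyshev's inequality: a binomial variable with mean at least 8 is at least half its mean with probability at least $\frac12$.

**Lemma 2.** *Let $16\le t\le n$ and $\ell=\ln(en/t)$, and suppose that $\Gamma t\ge100d\ell$. Let $S$ be an IID sample of size at most $n$. Then $\Pr(K\ge k)\le e^{-d\ell k}$ for every integer $k\ge2$. Consequently, for every $u>0$, there is a nonrandom family of VC dimension at most $4(d+u)$ that contains $U_S$ with probability at least $1-e^{-u}$.*

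*Proof.* Since $K\le n/t$, we may assume $k\le n/t$. The target is admissible, so $\Delta_1$ is at least the number of positive instances in $S$. If $K\ge k$, then $h_1\cup\dots\cup h_k$ covers at least $\Delta_1+(k-1)t$ examples. At least $(k-1)t\ge kt/2$ of these are negative instances, and all of them have label 1. This has probability zero when $\gamma=1$, so assume $\gamma<1$.

Condition on the instances, and let $I_-$ index the negative ones. Each $i\in I_-$ independently has $Y_i=0$ with probability at least $\gamma$. By discarding some of these indices at random, we obtain a set $R\subseteq\{i\in I_-:Y_i=0\}$ that contains each $i\in I_-$ independently with probability exactly $\gamma$. Let $R'$ be an independent copy of $R$.

Let $\mathcal A$ consist of the subsets of $I_-$ that have size at least $kt/2$ and are cut out by a union of $k$ concepts. If $K\ge k$, then some $A\in\mathcal A$ misses $R$. We have $\gamma t\ge8$: use $t\ge16$ if $\gamma\ge\frac12$, and $\gamma\ge\Gamma/2$ otherwise. So, with conditional probability at least $\frac12$, this $A$ also satisfies $|A\cap R'|\ge\gamma kt/4$.

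Now condition on $T=R\cup R'$. Each element of $T$ lies outside $R$ independently with probability $(1-\gamma)/(2-\gamma)$, and $\mathcal A$ has at most $\Phi_d(|T|)^k$ traces on $T$. Therefore,

$$\Pr(K\ge k)\le2\,\mathrm E\big[\Phi_d(|T|)^k\big]\left(\frac{1-\gamma}{2-\gamma}\right)^{\gamma kt/4}.$$

We have $\gamma\ln\frac{2-\gamma}{1-\gamma}\ge\Gamma/2$. This is immediate for $\gamma\ge\frac12$, and follows from $\Gamma\le2\gamma\ln2$ otherwise. Put $z=\Gamma t/d\ge100\ell$, and apply Lemma 1 with $\mu=2\gamma n$. Since $k+\mu/d\le(n/t)(1+2z)$,

$$\ln\Pr(K\ge k)\le\ln2+dk\big(1+\ell+\ln(1+2z)-z/8\big)\le-d\ell k.$$

The last step uses $\ell\ge1$, $4\ell\le0.04z$, and $\ln(1+2z)\le0.06z$ for $z\ge100$.

For the second claim, take $k=\min\{\lfloor n/t\rfloor,\max\{1,\lfloor u/(d\ell)\rfloor\}\}$. Then $\Pr(K>k)\le e^{-u}$. Consider the family of unions of at most $k$ concepts, including the empty union. If $k=1$, its VC dimension is at most $d+1$.

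Otherwise, $d\ell k\le u$ and $\log_2(3k)\le1.6\ell$. Unions of $k$ concepts have VC dimension at most $2dk\log_2(3k)$ (Blumer et al. 1989, Lemma 3.2.3). The family therefore has VC dimension at most $3.2u+1\le4(d+u)$. □

The next lemma adapts the induction of Hanneke (2016) to voters that make some training errors and whose complexity is random.

**Lemma 3.** *There is an absolute constant $\beta\ge1$ with the following property. Let $W\ge1$, and let a rule $S\mapsto G(S)\subseteq\mathcal X\times\{0,1\}$ satisfy these conditions for IID samples $S$ of size $n'$:*

1. *almost surely, at most $W$ examples of $S$ lie in $G(S)$;*
2. *for every $u>0$, some nonrandom family $\mathcal G_u$ of VC dimension at most $4(W+u)$ contains $G(S)$ with probability at least $1-e^{-u}$.*

*Let $E$ be the set of points that lie in more than half of the sets $G(S_w)$. Then, for every $u>0$, we have $P(E)\le4\beta(W+u)/n$ with probability at least $1-e^{-u}$.*

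*Proof.* A *node of height $j$* is a choice of $(w_{j+1},\dots,w_r)$, and its *leaves* are its $3^j$ completions $w$. Its *majority set* consists of the points that lie in $G(S_w)$ for more than half of its leaves. We prove by induction on $j$ that, for every $u>0$, the majority set has measure at most $\beta(W+u)/4^j$ with probability at least $1-e^{-u}$. This suffices because $4^r>n/4$. The case $j=0$ is trivial.

Fix a node of height $j\ge1$. Let $E$ be its majority set, and let $E_i$ be that of its child with $w_j=i$. Put

$$m=4^{j-1},\qquad M=W+u,\qquad u'=u+3,\qquad \tau=\beta M/96.$$

Note that $W+u'\le4M$. Call a leaf *good* if $G(S_w)\in\mathcal G_{u'}$. Consider three events.

- (a) $mP(E_i)\le4\beta M$ for each $i$.
- (b) At most $1/12$ of the leaves are not good.
- (c) For each $i$ with $mP(E_i)\le4\beta M$, every $G\in\mathcal G_{u'}$ that contains at most $W$ examples of $I_{j,i}$ satisfies $mP(E_i\cap G)\le\tau$.

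By induction, (a) fails with probability at most $3e^{-u'}$. By Markov's inequality, (b) fails with probability at most $12e^{-u'}$.

For (c), fix $i$ and condition on all examples outside $I_{j,i}$. These determine $E_i$. Suppose $mP(E_i)\le4\beta M$, and draw a second, independent block of $m$ examples. Take $\beta\ge768$, so that $\tau\ge8W$. If some $G$ violates (c), then with probability at least $\frac12$, the second block has at least $\tau/2$ examples in $E_i\cap G$.

Swap corresponding examples of the two blocks independently with probability $\frac12$. Fix a trace of $E_i\cap G$ containing at least $\tau/2$ of the $2m$ examples. The number of these that land in the first block is a sum of independent $\{0,1\}$-valued variables with mean at least $\tau/4$. By Chernoff's bound, it is at most $W\le\tau/8$ with probability at most $e^{-\tau/32}$.

The number of the $2m$ examples that lie in $E_i$ is binomial with mean at most $8\beta M$. By Lemma 1 with $V=16M$ and $k=1$, event (c) fails for this $i$ with probability at most

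$$2\big(e^2(1+\beta/2)\big)^{16M}e^{-\beta M/3072}\le e^{-4M}\le e^{-u'},$$

provided $\beta$ is a sufficiently large absolute constant. Thus all three events hold except with probability $18e^{-u'}\le e^{-u}$.

Suppose they hold, and let $z\in E$. Then $z\in E_i$ for some $i$. More than half of the leaves have $z\in G(S_w)$. Discarding the leaves with $w_j=i$ and those that are not good, we retain a fraction of at least $\frac12-\frac13-\frac1{12}=\frac1{12}$. Hence,

$$P(E)\le\frac{12}{3^j}\sum_{i=1}^3\ \sum_{w\text{ good},\ w_j\ne i}P\big(E_i\cap G(S_w)\big).$$

There are at most $2\cdot3^j$ terms. In each term $S_w$ contains the block $I_{j,i}$, so Condition 1 and (c) bound the term by $\tau/m$. Therefore, $P(E)\le24\tau/m=\beta M/4^j$. □

**Theorem 1.** *There is an absolute constant $C$ such that, for all $a,b,\delta\in(0,1)$, $\gamma\in(0,1]$ and $n\ge C\,N(a,b)$, the classifier $g=\{x:\hat s(x)\ge nb/(8\beta)\}$ satisfies $\mathrm{FP}(g)\le a$ and $\mathrm{FN}(g)\le b$ with probability at least $1-\delta$.*

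*Proof.* Let $t=nb/(8\beta)$, so that $\ell=\ln(8e\beta/b)$. For large $C$, the second and third terms of Equation 1 ensure that $t\ge16$ and $\Gamma t\ge100d\ell$. So Lemma 2 applies. We use Lemma 3 twice, each time with $u=L+1$.

First, take $G(S)=U_S\times\{0\}$ and $W=d$. Condition 1 of the lemma follows from (P1), and Condition 2 from Lemma 2. The majority set is $g\times\{0\}$. By Condition 3 of Definition 1,

$$\gamma\,\mathrm{FP}(g)\le P(g\times\{0\})\le4\beta(d+L+1)/n.$$

Second, take $G(S)=(f\setminus U_S)\times\{0,1\}$ and $W=d+t$. Condition 1 follows from (P2). Condition 2 again follows from Lemma 2, because complementing and restricting to $f$ do not increase VC dimension. The number of subsamples is odd, so the majority set is $(f\setminus g)\times\{0,1\}$. Thus,

$$\mathrm{FN}(g)\le4\beta(d+t+L+1)/n=b/2+4\beta(d+L+1)/n.$$

Both inequalities hold with probability at least $1-2e^{-L-1}\ge1-\delta$. For large $C$, they give the claim. □

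### The lower bound

We prove the lower bound in a form that will also apply to ranking. For a scoring function $s$ and sets $A_-,A_+$ of positive mass, let

$$\rho(s;A_-,A_+)=\Pr\big(s(x_-)>s(x_+)\big)+\tfrac12\Pr\big(s(x_-)=s(x_+)\big),$$

where $x_-$ and $x_+$ are drawn independently from $D_{\mathcal X}$ conditioned on $A_-$ and $A_+$. The idea is to hide a small set from one class among a large set from the other.

**Lemma 4.** *Fix $d\ge2$, $\delta\le1/300$, $\gamma\in(0,1]$, $p_+\in(0,1)$ and $n\ge1$. Suppose one of the following holds:*

- *(i) $0<a\le p_-/2$ and $n\le(d+L)/(8\gamma a)$;*
- *(ii) $0<b\le p_+/2$ and $n\le(d+L)/(8b)$;*
- *(iii) $0<b\le\min\{p_+/2,\,2^{-32}p_-\}$ and $n\le d\ln(p_-/b)/(96\Gamma b)$.*

*Then there is a finite class of VC dimension at most $d$ with the following property. For every algorithm that maps $n$ examples to a scoring function $s$, there are an MI-GEN process with parameters $\gamma,p_+$ and sets $A_-\subseteq\mathcal X\setminus f$, $A_+\subseteq f$ such that*

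$$\Pr\big(\rho(s;A_-,A_+)\ge\tfrac1{16}\big)>\delta.$$

*In case (i), $A_-$ has mass $a$ and $A_+$ has mass at least $p_+/4$. In cases (ii) and (iii), $A_+$ has mass $b$ and $A_-$ has mass at least $p_-/4$.*

*Proof.* It is enough to specify a law $P$ with $c=1$ on $f$ and $c\le1-\gamma$ elsewhere. The two bags $P(\cdot\mid Y=0)$ and $P(\cdot\mid Y=1)$ then realize it.

Each construction includes two *anchors*: $x^+$ belongs to every concept, and $x^-$ belongs to none. They are labeled without noise and take the leftover mass, so that the class probabilities are exactly $p_\pm$. We choose the target at random and bound the average failure probability. We may fix the algorithm's internal randomness. Since $\rho\le1$, an expectation of at least $\frac18$ implies that $\rho\ge\frac1{16}$ with probability at least $\frac1{16}$.

*Case (i) with $\gamma<1$.* Let

$$j=\max\{d,\lceil2a(1-\gamma)/p_+\rceil\},\qquad\omega=a(1-\gamma)/j,\qquad j'=\lfloor p_+/(2\omega)\rfloor\ge1.$$

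Among $j+j'$ points, let $J=A_-$ be a uniformly random $j$-subset, and let $A_+$ be the rest. Set $P(x,1)=\omega$ at all of these points, and $P(x,0)=\omega\gamma/(1-\gamma)$ on $J$. Then $A_-$ has mass $a$, and $A_+$ has mass in $[p_+/4,p_+/2]$. If $j>d$, then $j'=1$, so the VC dimension $\min\{j,j'\}$ is at most $d$.

Say that an example *exposes* its instance if its label is 0. Each example exposes a point of $J$ with probability $\theta=\gamma a$.

*Case (i) with $\gamma=1$, and case (ii).* Here we use noiseless labels, which are allowed for every $\gamma$. Let $J$ be a uniformly random $d$-subset of $d+2n$ points. In case (i), $J=A_-$ has mass $\theta=a$, and the rest is $A_+$, with mass $p_+/2$. In case (ii), $J=A_+$ has mass $\theta=b$, and the rest is $A_-$, with mass $p_-/2$. Mass is uniform within each set, and the VC dimension is at most $d$. Now every example exposes its instance.

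*Analysis of these cases.* The sample has the same likelihood under all choices of $J$ that agree with the exposed points. Given the sample, the unexposed points are therefore exchangeable.

Let $\mathcal E$ be the event that at most half of $J$ is exposed. We have $n\theta\le(d+L)/8$, $\theta\le\frac12$ and $|J|\ge d$. If $d\ge L$, Markov's inequality gives $\Pr(\mathcal E)\ge\frac12\ge\sqrt\delta$. If $d<L$, then $\Pr(\mathcal E)\ge(1-\theta)^n\ge e^{-2n\theta}\ge\sqrt\delta$.

On $\mathcal E$, at least half of each of $A_-$ and $A_+$ is unexposed. By exchangeability, a uniformly random unexposed pair is misranked with probability $\frac12$, counting ties as one half. So the conditional expectation of $\rho$ is at least $\frac18$. The failure probability is thus at least $\sqrt\delta/16>\delta$.

*Case (iii).* Let $m=\lfloor d/2\rfloor\ge d/3$, and let $q$ be the largest power of two that is at most $p_-/b$. Then $q\ge2^{32}$ and $\ln q\ge\frac12\ln(p_-/b)$, so

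$$n\Gamma b/m\le\tfrac1{16}\ln q. \tag{2}$$

Take $m$ disjoint copies of the plane $\mathbb F_q^2$, and give each point mass $b/(mq)$. A concept selects one nonvertical line in each plane. Lines have VC dimension 2, so this class has VC dimension at most $2m\le d$.

Choose the lines $\Lambda_1,\dots,\Lambda_m$ independently and uniformly. Let $A_+$ be their union, which has mass $b$. Let $A_-$ be the rest of the planes, which has mass $(q-1)b\in[p_-/4,p_-]$. Set $c=1-\gamma$ on $A_-$.

Given the output $s$, define

$$\varphi(x)=\Pr\big(s(x')>s(x)\big)+\tfrac12\Pr\big(s(x')=s(x)\big),$$

where $x'$ is uniform on the $m$ planes. The mean of $\varphi$ over all the planes is $\frac12$. Let $\bar\varphi_i$ be its mean over plane $i$, let $\varphi_i$ be its mean over $\Lambda_i$, and let $\mathcal E_i$ be the event $\varphi_i<\bar\varphi_i-\frac18$.

Let $Q_i$ be the joint law of the lines and the sample when we change $c$ to $1-\gamma$ on $\Lambda_i$. Under $Q_i$, the sample is independent of $\Lambda_i$. The ordinates of a random line at distinct abscissas are uniform and pairwise independent. So, given the sample, $\varphi_i$ has mean $\bar\varphi_i$ and variance at most $1/(4q)$. Chebyshev's inequality gives $Q_i(\mathcal E_i)\le16/q$.

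The Kullback–Leibler divergence of the true joint law from $Q_i$ is $n\Gamma b/m$, since each example that falls on $\Lambda_i$ contributes $\Gamma$. By the data-processing inequality and Equation 2,

$$\Pr(\mathcal E_i)\le\frac{n\Gamma b/m+\ln2}{\ln(q/16)}\le\frac{1/16+1/32}{7/8}<\frac18.$$

Hence $\mathrm E\,\varphi_i\ge\mathrm E\,\bar\varphi_i-\frac14$. Averaging over $i$, the mean of $\varphi$ on $A_+$ has expectation at least $\frac14$. This mean is at most $\rho+1/q$, because $x'$ falls in $A_+$ with probability $1/q$. Therefore $\mathrm E\rho\ge\frac18$, and the failure probability is at least $\frac1{16}>\delta$. □

**Theorem 2.** *There is an absolute constant $\epsilon_0>0$ such that, for all $d\ge2$, $\gamma\in(0,1]$, $\delta\le1/300$ and $a,b\le\epsilon_0$, the MI sample complexity is $\Theta(N(a,b))$. In particular, the optimal sample size for risk $\epsilon\le\epsilon_0$ is*

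$$\Theta\left(\frac{d+L}{\epsilon\gamma}+\frac{d\ln(1/\epsilon)}{\epsilon\Gamma}\right).$$

*Proof.* The upper bound is Theorem 1. For the lower bound, apply Lemma 4 with $p_\pm=\frac12$ and with $32a,32b$ in place of $a,b$. For a classifier $g$, the quantity $\rho$ is the average of its error rates on $A_-$ and $A_+$. If $\mathrm{FP}(g)\le a$ and $\mathrm{FN}(g)\le b$, then one of these rates is at most $\frac1{32}$ and the other is at most $8\epsilon_0$. So $\rho<\frac1{16}$ for small $\epsilon_0$, and the three cases of the lemma yield the three terms of Equation 1.

Finally, risk is $\mathrm{FP}+\mathrm{FN}$. Take $a=b=\epsilon/2$ for its upper bound and $a=b=\epsilon$ for its lower bound. □

Using one instance per bag loses nothing in the worst case. For a small $\kappa>0$, we can instead realize each law in Lemma 4 with the following bags, where $\mathbf 1_x$ denotes a point mass:

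- negative bags $\mathbf 1_x$, with probability $P(x,0)$;
- positive bags $(1-\kappa)\mathbf 1_x+\kappa\mathbf 1_{x^+}$ for $x\ne x^+$, with probability $P(x,1)/(1-\kappa)$;
- the positive bag $\mathbf 1_{x^+}$, with the remaining probability.

The law of an example is still $P$. Each bag corresponds to one pair $(x,Y)$, and the law of this pair tends to $P$ as $\kappa\to0$. The inequality in Lemma 4 is strict, so it persists for small $\kappa$. The lower bounds therefore hold even for an algorithm that observes every bag distribution in full.

## Relation to Previous Work

Blum and Kalai (1998) reduce MI learning with IID instances to learning with one-sided noise. Simon (2012) analyzes minimum one-sided disagreement under this noise and gives bounds that match up to a logarithmic factor. His upper bound is the source of the accuracy guarantee of Doran and Ray (2014), who later extended their framework to bag-level tasks (Doran and Ray 2016). Theorem 2 closes the logarithmic gap for every noise level. At $\gamma=1$, it recovers the optimal noiseless rate of Hanneke (2016).

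Exchanging the two labels turns our problem into learning from positive and unlabeled data with instance-dependent selection. With two separate samples and no selection bias, Liu et al. (2002) show that $O((d\ln(1/\epsilon)+L)/\epsilon)$ examples of each kind suffice. Mansouri and Ben-David (2025) allow selection bias with weight ratio $r$. They bound the labeled sample size by $O((d\ln(1/(r\epsilon))+L)/(r\epsilon))$ from above and $\Omega((d+L)/(r\epsilon))$ from below. Coudray et al. (2023) give related excess-risk bounds. These results concern total risk and leave logarithmic gaps.

Massart and Nédélec (2006) show that bounded noise can force a logarithmic factor in the risk. Case (iii) of Lemma 4 establishes a stronger obstruction, in which the hidden positives cannot even be ranked above a constant fraction of the negatives. Diochnos, Lin, and Yu (2026) study precision and recall under symmetric noise and obtain bounds quadratic in the inverse tolerances.

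Both stages of our algorithm have precedents. Each greedy step is a minimum one-sided disagreement computation on the examples not yet covered. Up to exchanging labels, iterating this step is the idea of the iterative pessimistic ERM of Lee, Mehrotra, and Zampetakis (2026), who use it to handle a mismatched unlabeled distribution. The subsampling scheme and the structure of the induction in Lemma 3 are due to Hanneke (2016), building on Simon (2015). Our contributions are the scoring of instances by greedy gain, the tail bound of Lemma 2, their combination with voting, and the matching lower bounds.

The algorithm makes at most $3^rn\le n^{1.8}$ calls to minimum one-sided disagreement. As in prior work, an individual call may be computationally hard.

## Learning High-AUC Instance Concepts

We now turn to ranking. For $0<p_+<1$, define $\mathrm{err}_{\mathrm{AUC}}(s)=\rho(s;\mathcal X\setminus f,f)$. This counts a tie as half an error. Doran and Ray (2014) do not count ties, but some penalty is needed for lower bounds, since otherwise a constant score would be perfect. Our upper bounds hold even if ties count as full errors.

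**Definition 3** (MI AUC sample complexity). *The MI AUC sample complexity is defined as in Definition 2, except that the algorithm returns a scoring function $s$, the goal is $\mathrm{err}_{\mathrm{AUC}}(s)\le\epsilon$, and only processes with the given value of $p_+$ are considered.*

Thresholding $\hat s$ requires a choice of $b$, but ranking with it does not. The threshold is needed only in the analysis, so the algorithm adapts to every parameter.

**Theorem 3.** *Let*

$$N_{\mathrm{AUC}}=\frac{d+L}{\epsilon\gamma p_-}+\frac{d+L}{\epsilon p_+}+\frac{d\ln\frac e{\epsilon p_+}}{\epsilon p_+\Gamma}.$$

*There are absolute constants $C,\epsilon_0>0$ such that the following hold for all $\gamma\in(0,1]$ and $p_+\in(0,1)$.*

1. *For all $\epsilon,\delta\in(0,1)$, if $n\ge C\,N_{\mathrm{AUC}}$, then $\mathrm{err}_{\mathrm{AUC}}(\hat s)\le\epsilon$ with probability at least $1-\delta$.*
2. *If $d\ge2$, $\epsilon\le\epsilon_0$ and $\delta\le1/300$, then the MI AUC sample complexity is $\Theta(N_{\mathrm{AUC}})$. The lower bound holds even for algorithms that know all the parameters.*

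*Proof.* For any threshold $t$ and $g=\{\hat s\ge t\}$, the inequality $\hat s(x_-)\ge\hat s(x_+)$ implies that $x_-\in g$ or $x_+\notin g$. Thus,

$$\mathrm{err}_{\mathrm{AUC}}(\hat s)\le\frac{\mathrm{FP}(g)}{p_-}+\frac{\mathrm{FN}(g)}{p_+}.$$

Part 1 follows from Theorem 1 with $a=\epsilon p_-/2$ and $b=\epsilon p_+/2$.

For the lower bound, apply Lemma 4 with $a=65\epsilon p_-$ and $b=65\epsilon p_+$. In each case, $\rho(s;A_-,A_+)\ge\frac1{16}$ implies

$$\mathrm{err}_{\mathrm{AUC}}(s)\ge\frac1{16}\cdot\frac{D_{\mathcal X}(A_-)D_{\mathcal X}(A_+)}{p_-p_+}\ge\frac{65\epsilon}{64}>\epsilon.$$

Cases (i) and (ii) give the first two terms of $N_{\mathrm{AUC}}$.

For the third term, put $y=\epsilon p_+$. If $p_-\ge\sqrt y$, then for small $\epsilon_0$,

$$\frac{p_-}b\ge\frac1{65\sqrt y}\ge\max\{2^{32},(e/y)^{1/4}\},$$

and case (iii) gives the third term. If $p_-<\sqrt y$, then $p_+\ge\frac12$ and $\ln(e/y)\le2/\sqrt y\le2/p_-$. The third term is then at most four times the first. □

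The strongest earlier benchmark is better than the fourth-power bound in the introduction. A classifier with risk $\epsilon p$ has AUC error at most $\epsilon$, so Simon's bound already gives $O((d\ln(1/(\epsilon\gamma p))+L)/(\epsilon\gamma p))$. Theorem 3 improves on this in three regimes, even if $\gamma$ is dropped from the logarithm as in the bound of Liu et al. (2002).

- **Rare negatives.** If $p_-\le1/\ln(1/\epsilon)$, then $N_{\mathrm{AUC}}=\Theta((d+L)/(\epsilon\gamma p_-))$. No logarithm remains, at any noise level.
- **Rare positives.** If $p_+\le\frac12$, the coefficient of $L$ is smaller by a factor of order $\min\{1/\gamma,1/p_+\}$.
- **Low noise.** The logarithm fades as $\gamma\to1$, and it disappears once $1-\gamma\le\epsilon p_+$.

The second improvement is impossible for algorithms that return a member of $\mathcal F$. To see this, let $p_+,\gamma\le\frac12$ and $\epsilon\le\frac16$, and put $\omega=3\epsilon p_+$. Use the two anchors and the concepts $\{x^+,x_1\}$ and $\{x^+,x_2\}$, with the target chosen uniformly. Set $P(x_1,1)=P(x_2,1)=\omega$, and give label 0 mass $\omega\gamma/(1-\gamma)$ at whichever point is negative.

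With probability at least $e^{-4\gamma\omega n}$, neither point is seen with label 0. The algorithm then picks the wrong concept with probability $\frac12$, incurring AUC error at least $\omega/(2p_+)>\epsilon$. So it needs $n\ge\ln(1/(2\delta))/(12\epsilon\gamma p_+)$ examples.

### The standard supervised approach

The AUC theorem of Doran and Ray (2014) concerns a particular algorithm. It assumes a class $\mathcal C$ of $[0,1]$-valued functions containing $c$, and it minimizes the quadratic loss against the bag labels. If $\mathcal C$ has pseudo-dimension at most $d$, then the sets $\{h=1\}$ for $h\in\mathcal C$ form a class of VC dimension at most $d$ that contains $f$. Theorem 3 therefore applies in their setting.

We now determine the polynomial rate of their algorithm. The upper bound is a direct application of known fast rates for regression. The lower bound follows Foster and Krishnamurthy (2021) in exploiting the sensitivity of least squares to regions of high label variance.

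**Theorem 4.** *Suppose $c\in\mathcal C$ and $\mathcal C$ has pseudo-dimension at most $d$. Then*

$$O\left(\frac{d\ln\frac e{\epsilon\gamma p}+L}{\epsilon\gamma^2p}\right)$$

*examples suffice for an empirical minimizer of the quadratic loss to have AUC error at most $\epsilon$ with probability at least $1-\delta$.*

*Conversely, let $d\ge2$, $\gamma\le\frac12$ and $p_+\in(0,1)$, and let $\epsilon$ be below an absolute constant. There are such a class and an MI-GEN process for which, given $n=\lfloor(d-1)/(200\epsilon\gamma^2p)\rfloor$ examples, every minimizer has AUC error greater than $\epsilon$ with probability at least $\frac12$.*

*Proof.* Theorem 11.4 of Györfi et al. (2002), together with the covering bound of Haussler (1995), gives an absolute constant $C_1$ such that a least-squares minimizer $h\in\mathcal C$ satisfies

$$\Pr\big(\mathrm E_x(h(x)-c(x))^2\ge\xi\big)\le(C_1/\xi)^{C_1d}e^{-n\xi/C_1}\qquad(0<\xi<1).$$

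As Doran and Ray observe, a pair can be misranked or tied only if $|h-c|\ge\gamma/2$ at one of its two instances. By Markov's inequality, the AUC error is at most $4\,\mathrm E_x(h-c)^2/(\gamma^2p)$. Taking $\xi=\epsilon\gamma^2p/4$ proves the upper bound.

For the converse, let $\mathcal X=\{x^+,x^-,z\}\cup T$, where $T$ is a large finite set.

- The points of $T$ are negative, share mass $p_-/4$ equally, and have $c=\frac12$.
- The point $z$ has mass $5\epsilon p$ and belongs to a class of probability $p$. We set $c(z)=1$ if it is positive, and $c(z)=1-\gamma$ otherwise.
- The points $x^+$ and $x^-$ take the remaining positive and negative mass, with $c(x^+)=1$ and $c(x^-)=1-\gamma$. For small $\epsilon$, the mass of $x^-$ is at least $p_-/2$.

For $\sigma\subseteq T$ with $|\sigma|\le d-1$, obtain $h_\sigma$ from $c$ by setting it to 0 on $\sigma$ and exchanging the values $1$ and $1-\gamma$ at $z$. Let $\mathcal C$ consist of $c$ and all the $h_\sigma$. Its pseudo-dimension is at most $d$. Each $h_\sigma$ ties $z$ with at least half of the opposite class, so its AUC error is at least $5\epsilon/4$. It remains to show that $c$ is unlikely to be a minimizer.

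Relative to $c$, an example at $z$ increases the loss of $h_\sigma$ by $\gamma^2$ if $z$ is positive, and by at most $2\gamma(1-Y)$ if $z$ is negative. The total increase from $z$ is therefore bounded by a nonnegative variable with mean at most $10n\epsilon p\gamma^2\le(d-1)/20$. With probability at least $\frac45$, it is less than $(d-1)/4$.

The number of examples in $T$ with label 0 is binomial with mean $np_-/8$, which exceeds $100(d-1)$ for small $\epsilon$. So there are at least $d-1$ of them with probability at least $\frac9{10}$. If $T$ is large enough, then with probability at least $\frac9{10}$, no point of $T$ is sampled twice. Choosing $\sigma$ to be $d-1$ of these label-0 points reduces the loss by $(d-1)/4$. With probability at least $\frac35$, some $h_\sigma$ thus has strictly smaller loss than $c$. □

## Conclusion

We have characterized the worst-case sample complexity of ranking and classifying instances when bags are distributions, up to absolute constants and in all parameters at once. One parameter-free scoring function is optimal for AUC, and thresholding it is optimal for any pair of tolerances on the two kinds of error. The standard supervised approach needs far fewer examples than its original analysis required, but it remains suboptimal in its dependence on $\gamma$.

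Our constants are large, and our lower bounds are worst-case over classes of VC dimension at most $d$, for $d\ge2$. It remains open which particular classes need the logarithmic term for ranking, and which admit a polynomial-time algorithm with the optimal rate.
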